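# A Tower of Exponentials for Line-Search Policy Gradient in Bandits and Tabular MDPs

Claude

*Autonomous unpublished manuscript*

## Abstract

Armijo line-search sets the step-size of softmax policy gradient (PG) without problem-dependent constants, and it is known to give linear convergence. The known rates involve a constant that depends on the trajectory. We determine how bad this constant can be. On an explicit two-state Markov decision process (MDP) with $A$ actions, started from the uniform policy, line-search PG needs a *tower of exponentials of height $A-3$* iterations to reach constant accuracy. A constant step-size solves the same MDP in polynomially many iterations. Warm-starting the search does not remove the tower. We also prove a trajectory-independent upper bound for all tabular MDPs, whose height on our example is $A+O(\log^*A)$. For bandits, limiting every step to unit length replaces the tower by a nearly quadratic bound. For general MDPs no such repair is possible: on a single three-action MDP, every successful step-size sequence, however it is chosen, has a sum that is doubly exponential in the horizon.

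## 1 Introduction

With exact gradients and a small constant step-size, softmax PG converges to an optimal policy (Agarwal et al., 2021) at an $O(1/\epsilon)$ rate (Mei et al., 2020a). Larger steps improve the dependence on $\epsilon$. Linear rates are known for normalized PG (Mei et al., 2021) and for an advantage-based step-size (Liu et al., 2024). Lu et al. (2024) proposed Armijo line-search as a practical alternative and proved a linear rate for a search on the logarithm of the suboptimality. Vaswani and Babanezhad (2025) obtained a linear rate for the ordinary Armijo search with an unbounded trial step.

These analyses rest on a Łojasiewicz inequality whose constant $\mu$ is governed by the smallest probability that the iterates ever assign to an optimal action. For a bandit started from the uniform policy, this probability is $1/A$. In general it depends on the trajectory, and hence on the step-size rule. The existing bounds therefore do not say whether line-search is faster than the constant step-size it replaces.

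The known lower bounds do not settle the question either. Mei et al. (2020b) showed that softmax PG leaves plateaus slowly. Li et al. (2023) proved that it can need $S^{2^{\Omega(1/(1-\gamma))}}/\eta$ iterations, but only for a constant step-size $\eta<(1-\gamma)^2/5$. A line-search can cross a plateau in one step, so one might expect it to avoid both obstacles. We show that crossing a plateau this way can create an exponentially deeper one.

**Contribution 1**: In Section 3.1, we prove that both searches of Lu et al. (2024) can take a tower of height $A-3$ iterations on a two-state MDP that a constant step-size solves in polynomial time. With their trial step $C/\epsilon$, the worst case is $\exp(\epsilon^{-\Omega(1)})$ on MDPs of size $\mathrm{polylog}(1/\epsilon)$. Armijo search has been observed to lose to constant step-sizes on neural networks (Roulet et al., 2023), but we know of no earlier non-elementary separation.

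**Contribution 2**: In Section 3.2, we study other trial steps. Warm-starting still gives a tower. A trial step of unit length gives a polynomial, gap-independent linear rate for bandits from every initialization.

**Contribution 3**: In Section 4.1, we bound the iteration count on every tabular MDP without reference to $\mu$. The height in Contribution 1 is tight up to an additive $O(\log^*A)$.

**Contribution 4**: In Section 4.2, we remove every restriction on the step-sizes from the lower bound of Li et al. (2023).

## 2 Problem Setup & Background

Consider an MDP with $S$ states, at most $A$ actions per state, rewards in $[0,1]$, discount factor $\gamma$ and horizon $H:=1/(1-\gamma)$. The initial state distribution $\rho$ is uniform. The policy is $\pi_\theta(a|s)\propto e^{\theta(s,a)}$, the objective is $f(\theta):=V^{\pi_\theta}(\rho)$, and $\mathrm{gap}(\theta):=\sup f-f(\theta)$. Unmarked norms are Euclidean. The gradient is
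$$[\nabla f(\theta)]_{s,a}=\omega_\theta(s)\,\pi_\theta(a|s)\,[Q^{\pi_\theta}(s,a)-V^{\pi_\theta}(s)],$$
where $\omega_\theta(s)\ge 1/S$ is the expected discounted number of visits to $s$. Its entries sum to zero at each state. The function $f$ is $L$-smooth with $L=8H^3$.

Softmax PG is the update $\theta_{t+1}=\theta_t+\eta_t\nabla f(\theta_t)$. With $g=\nabla f(\theta)$ and $h\in(0,1)$, the two acceptance conditions of Lu et al. (2024) are
$$f(\theta+\eta g)\ge f(\theta)+h\eta\|g\|^2, \tag{1}$$
$$\ln \mathrm{gap}(\theta+\eta g)\le \ln \mathrm{gap}(\theta)-h\eta\|g\|^2/\mathrm{gap}(\theta). \tag{2}$$

*Line-search PG* fixes one of these conditions and a factor $\beta\in(0,1)$. Given a trial step $\bar\eta_t$, it uses the first of $\bar\eta_t,\beta\bar\eta_t,\beta^2\bar\eta_t,\dots$ that is accepted. The default is $\bar\eta_t=\eta_{\max}$. Our results also cover the idealized search that returns the largest acceptable step in $(0,\bar\eta_t]$, for which $\eta_{\max}=\infty$ is allowed. Arithmetic is exact, and backtracking is not charged.

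A *bandit* is the case $S=1$, $\gamma=0$. For reward vector $v$ and logits $x$, we write its objective as $F(x):=\langle\mathrm{softmax}(x),v\rangle$. A bandit with a non-uniform initialization is equivalent to a two-state MDP with a uniform one.

**Lemma 1.** *Let $v\in[0,1]^A$, $\gamma>0$ and $w\in[1-\gamma,1]^A$. There is a two-state MDP with $f(\theta)=\frac12F(\theta+\ln w)$, where $\theta$ denotes the logits of the first state. A step $\eta$ on $f$ is a step $\eta/2$ on $F$, and conditions (1) and (2) are preserved.*

Finally, let $\mathrm{Tow}(0):=1$ and $\mathrm{Tow}(k+1):=2^{\mathrm{Tow}(k)}$. Let $\log^*z$ be the least $k$ with $\mathrm{Tow}(k)\ge z$.

## 3 Line-Search for Bandits and Two-State MDPs

Throughout this section $h$ and $\beta$ are arbitrary but fixed, and either acceptance condition may be used. Proofs are in Appendix B.

### 3.1 A Fixed Trial Step

**Theorem 1.** *For every sufficiently large $n$, there is a two-state MDP $\mathcal M_n$ with $A=n+3$ and $H=2n^5$ for which the following holds from $\theta_1=0$.*

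*(i) For every sufficiently large $\eta_{\max}$, including $\infty$, line-search PG satisfies*
$$\mathrm{gap}(\theta_t)\ge 1/40\qquad\text{for all } t\le \mathrm{Tow}(n).$$

*(ii) PG with any constant step-size $\eta\in[1/L,\,4/5]$ reaches $\mathrm{gap}\le\epsilon$ in $O((n^{12}+1/\epsilon)/\eta)$ iterations.*

*Part (i) also holds for a two-state MDP with $\gamma=1/2$ and $n^5+n+2$ actions.*

The MDP does not depend on $h$, $\beta$ or $\eta_{\max}$, and its entries are rationals with $O(n)$ bits. The theorem is consistent with the upper bounds of Lu et al. (2024). It shows that their constant $\mu$ can be as small as $\mathrm{poly}(n)/\mathrm{Tow}(n)$.

The mechanism is as follows. Suppose one action leads by a logit margin $d$, and the runner-up is slightly better. The gradient has size about $e^{-d}$, while the gain from switching does not shrink with $d$. Condition (1) therefore accepts a step-size of about $e^{2d}$, which moves the logits by about $e^d$. In $\mathcal M_n$ this happens $n-1$ times in a row. The final runner-up is slightly *worse* than the leader, with the optimal action far behind both. From then on, only steps of bounded length are accepted.

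A finite trial step truncates the tower, but the slowdown remains exponential.

**Corollary 1.** *There is $c=c(h,\beta)>0$ such that, for every sufficiently large finite $\eta_{\max}$, line-search PG has $\mathrm{gap}(\theta_t)\ge1/40$ for all $t\le\exp(\eta_{\max}^c)$ on some $\mathcal M_n$ with $n\le(\ln\eta_{\max})^{1/3}$.*

For $\eta_{\max}=C/\epsilon$, line-search PG thus takes $\exp(\epsilon^{-\Omega(1)})$ iterations on an MDP where the step-size $1/L$ takes $\tilde O(1/\epsilon)$.

### 3.2 Varying the Trial Step

Implementations often start each search from a multiple of the last accepted step. Lu et al. (2024) also mention increasing the trial step with $t$, and geometric growth is effective for natural policy gradient (Xiao, 2022).

**Theorem 2.** *Fix $\bar\eta_1>0$ and $q>1$, and let the trial step be $\bar\eta_t=q\eta_{t-1}$ or $\bar\eta_t=\bar\eta_1q^{t-1}$. For every sufficiently large $A$, there are an $A$-armed bandit and initial logits with $\|\theta_1\|_\infty\le15A^2$ for which line-search PG has $\mathrm{gap}(\theta_t)\ge1/20$ for all $t\le\mathrm{Tow}(A-3)$.*

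By Lemma 1, this is also a uniformly initialized two-state MDP with $\ln H=O(A^2)$. Unlike in Theorem 1, one initial logit is finely tuned, and we obtain it by a continuity argument.

Both lower bounds use very long steps. For bandits, forbidding such steps is enough.

**Proposition 1.** *On every bandit, line-search PG with $\bar\eta_t=1/\|\nabla f(\theta_t)\|$ reaches $\mathrm{gap}\le\epsilon<1$ in*
$$O\!\left(\frac{A^2\,(\|\theta_1\|_\infty+\ln(A/\epsilon))}{\beta(1-h)}\right)$$
*iterations.*

With condition (1), this method uses neither the optimal value nor the reward gap.

## 4 Line-Search for General MDPs

Proofs for this section are in Appendix C.

### 4.1 An Upper Bound

**Theorem 3.** *Let $\epsilon\in(0,1)$, and let $K$ be the least positive integer with $\gamma^KH\le\epsilon/2$. Suppose every step satisfies (1) or (2), and $\eta_t\ge\eta_{\min}>0$. Put $Z:=\max\{2,S,A,H,1/\epsilon,1/h,1/\eta_{\min},\|\theta_1\|_\infty\}$. Then $\mathrm{gap}(\theta_t)\le\epsilon$ for all*
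$$t>\mathrm{Tow}\big((A-1)K+\log^*Z+C\big),$$
*where $C$ is a universal constant.*

By smoothness, line-search PG has $\eta_{\min}=\min\{\eta_{\max},2\beta(1-h)/L\}$. The number $K$ is the usual iteration bound for value iteration, so each round of value iteration costs line-search PG at most $A-1$ exponentiations.

For bandits, $K=1$. Applying the theorem through Lemma 1, the time to reach accuracy $1/50$ on $\mathcal M_n$ with a large trial step lies between $\mathrm{Tow}(A-3)$ and $\mathrm{Tow}(A+\log^*A+O(1))$.

### 4.2 Arbitrary Step-Sizes

The next result shows that Proposition 1 does not extend to general MDPs. It allows the step-sizes to be chosen with full knowledge of the MDP.

**Theorem 4.** *There are universal constants $c,C>0$ such that, for all $H\ge C$ and $S\ge H^C$, some MDP with $S$ states, horizon $H$ and at most three actions per state has the following property. For every sequence $\eta_t\ge0$, if $\theta_1=0$ and $\mathrm{gap}(\theta_T)<1/60$, then*
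$$\sum_{t<T}\eta_t\ge S^{2^{cH}}\qquad\text{and}\qquad\max_{t\le T}\|\theta_t\|_\infty\ge2^{cH}.$$

Our MDP follows the architecture of Li et al. (2023): a chain of three-action states separated by threshold states, with replicated states controlling the visitation. The new part is an analysis that tolerates steps of any length. Table 1 lists the consequences.

| Step-size rule | Iterations needed |
|---|---|
| Any constant $\eta$ | $S^{2^{\Omega(H)}}/\eta$ |
| Any search with $\eta_t\le\eta_{\max}$ | $S^{2^{\Omega(H)}}/\eta_{\max}$ |
| Any warm-started search with $\eta_t\le q\eta_{t-1}$ | $2^{\Omega(H)}$ |
| Steps of bounded length, including normalized PG | $2^{\Omega(H)}$ |

Table 1: Lower bounds on the single MDP of Theorem 4. In the third row, $q$ and $\eta_1$ are constants.

## 5 Discussion

For softmax PG, the largest step that gives sufficient increase can be a very poor choice. It improves the value at once, but can make the optimal action almost impossible to recover. Rates stated in terms of $\mu$ hide this cost, so they cannot by themselves rank step-size rules.

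Two gaps remain. For general MDPs, our lower bound on the height is about $A$ and our upper bound is about $AK$. For a fixed discount factor and accuracy, the two are $\Omega(A^{1/5})$ and $O(A)$. We also note that Theorem 4 constrains the magnitude of the steps. It does not exclude fast convergence with doubly exponentially large ones.

# Supplementary Material

**Organization of the Appendix.** A: Definitions. B: Proofs in Section 3. C: Proofs in Section 4. D: Extra Lemmas.

## A Definitions

**The hard bandit.** Let $\delta:=2^{-n}$ and $G:=3n$. Let $(N,H)$ be either $(1,2n^5)$ or $(n^5,2)$. There are $N$ identical arms with index $0$, and one arm for each index $1,\dots,n+2$. The initial logits are $\ln w$, and the rewards and weights are as follows.

| Arm | Reward $v_j$ | Weight $w_j$ |
|---|---|---|
| $0$ | $0$ | $1$ |
| $1$ | $1/2+2\delta$ | $2/H$ |
| $2\le j\le n$ | $1/2+2j\delta$ | $(1.4-\frac{j}{10n})/H$ |
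| $n+1$ | $v_n-\delta$ | $(1.4-\frac{n+1}{10n})/H$ |
| $n+2$ | $3/5$ | $1/H$ |

Lemma 1 turns the two choices of $(N,H)$ into the two MDPs of Theorem 1, the first being $\mathcal M_n$.

**Positions.** For $1\le k\le n$, a logit vector $x$ is *$k$-ordered* if
$$x_j-x_{j+1}\ge G\quad(k\le j\le n+1),\qquad x_{n+2}-x_i\ge G\quad(i<k).$$
Its *depth* is $d:=x_k-x_{k+1}$. It is *in position $k$* if, in addition, $x_{k+1}-x_{n+2}\le d/2$.

## B Proofs in Section 3

We work with $F$ and write $g=\nabla F(x)$. A gap of $1/20$ for $F$ is a gap of $1/40$ for the two-state MDP. Inequalities involving $n$ are asserted for sufficiently large $n$, and $o(\cdot)$ is uniform in $x$. Lemmas 2–5 are proved in Appendix B.5, and Lemmas 6–10 are in Appendix D.

### B.1 Proof of Theorem 1

**Part (i).** By Lemmas 3 and 4, the iterate after $k$ steps is in position $k$ for $k=1,\dots,n$, provided that $\eta_{\max}$ is large enough. These lemmas also bound the depths $d_k$ from above in terms of $n$ and $h$ alone, so one finite threshold for $\eta_{\max}$ suffices.

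We have $d_1\ge12$ and $d_{k+1}\ge e^{d_k/3}$. By induction, $d_k\ge6\,\mathrm{Tow}(k)$. On arrival in position $n$, Lemma 4 gives
$$x_{n+1}-x_{n+2}\ge e^{d_{n-1}/3}\ge\mathrm{Tow}(n)^2.$$
By Lemma 5, the iterates stay $n$-ordered for at least $\lfloor h(\mathrm{Tow}(n)^2-G)/160\rfloor\ge\mathrm{Tow}(n)$ further steps. Ordered points have gap at least $1/20$ by Lemma 2, and the gap never increases.

**Part (ii).** Here $N=1$, and the step-size on $F$ is $\eta/2\le2/5$. Write $*$ for arm $n+2$. The logit $x_0$ always falls and $x_*$ always rises. For $1\le j\le n+1$,
$$v_j-F=\sum_i\pi_i(v_j-v_i)\le\pi_0v_j+2n\delta-\pi_*/20.$$
Since $|g_0|=\pi_0F\ge\pi_0\pi_jv_j$, we always have $g_j\le|g_0|+2n\delta$. Once $\pi_0\le\pi_*/20$, which then remains true, we have $g_j\le2n\delta$. Up to that time, $x_0$ falls by at most $\ln(20H)+1$.

Hence $x_j-x_*\le\ln(40H)+2$ for all arms $j$ and all $t\le1/(2n\delta)$. In this range $\pi_*=\Omega(n^{-6})$.

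By Lemma 10, each step gains at least $\frac\eta4\|g\|^2\ge\frac\eta4\pi_*^2\,\mathrm{gap}^2$. So $1/\mathrm{gap}$ increases by at least $\eta\pi_*^2/4$ per step. The gap drops to $1/100$ within $O(n^{12}/\eta)\le1/(2n\delta)$ steps. From then on $\pi_*\ge4/5$, because every other arm is worse than $*$ by at least $1/20$. A further $O(1/(\eta\epsilon))$ steps suffice. ∎

### B.2 Proof of Corollary 1

Take $n=\lfloor(h\ln\eta_{\max}/500)^{1/3}\rfloor$. The trial step on $F$ is $\eta_{\max}/2\ge n^8$. Lemma 3 gives $\beta n^3/30\le d_1\le0.4\ln\eta_{\max}$, so $e^{2d_1}\le\eta_{\max}/2$ and Lemma 4 applies. The second step reaches position 2 with depth
$$d\ge e^{\beta n^3/90}\ge\eta_{\max}^{2c}$$
for some $c=c(h,\beta)>0$.

While arm 2 leads every other arm by at least $d/2$, the gap is at least $1/20$ and $\|g\|_\infty\le Ae^{-d/2}$. Leaving this region takes at least $d\,e^{d/2}/(4A\eta_{\max})\ge\exp(\eta_{\max}^c)$ steps. ∎

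### B.3 Proof of Theorem 2

Use only the arms $1,\dots,n+2$, so $A=n+2$. Start from $x_1=0$, $x_2=-\xi$ and $x_{j+1}=x_j-G$ for $j\ge2$, where $\xi\in I_1:=[6n^2,12n^2]$.

Consider PG with the steps $\eta_t=\bar\eta_1q^{t-1}$ and no search. Its iterates are continuous in $\xi$. As long as these steps satisfy (1), both searches produce the same iterates.

Let $\Lambda_1:=6n^2$ and $\Lambda_{k+1}:=e^{\Lambda_k/10}$. We construct nested closed intervals $I_k$ and times $t_k$ with $\eta_{t_k}\le e^{\Lambda_k/2}$ such that, for all $\xi\in I_k$:

- every step before $t_k$ satisfies (1);
- the iterate at $t_k$ is in position $k$ with depth $d(\xi)\in[\Lambda_k,2\Lambda_k]$, and the two extreme depths are attained at the endpoints of $I_k$.

For $k=1$, take $t_1=1$. Now let $k<n$, $\Lambda=\Lambda_k$ and $\Lambda'=\Lambda_{k+1}$.

**The approach.** Let $u_t(\xi)$ be the total rise of $x_{k+1}$ since time $t_k$. By Lemma 2 and induction, while $u_t\le\Lambda/8$ the iterate is $k$-ordered with depth in $[d-3u_t,\,d-u_t]$. This depth is at least $\Lambda/2$, and
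$$\tfrac12\delta\,\eta_te^{u_t-d}\le u_{t+1}-u_t\le\eta_te^{3u_t-d}. \tag{3}$$

Let $m$ be the first time at which $\max_{\xi\in I_k}u_m(\xi)\ge\Lambda/8$. By (3), $m$ is finite and $m\ge t_k+2$. At the endpoint with $d=\Lambda$, the bound $u_{m-1}<\Lambda/8$ gives $\eta_{m-2}\le\Lambda e^\Lambda/\delta$. Therefore
$$\sum_{t\le m+1}\eta_t\le e^{3\Lambda/2}.$$
At the endpoint with $d=2\Lambda$, (3) now gives $u_{m+1}\le1$ by induction.

Let $J$ run from this second endpoint to the nearest $\xi^\circ$ with $u_m(\xi^\circ)=\Lambda/8$. Then (3) holds on $J$ for $t_k\le t\le m$. At $\xi^\circ$, the rise exceeds 1 by time $m$, so
$$1\le\sum_{t<m}\eta_te^{3-d}\le\frac{\eta_me^{3-d}}{q-1}. \tag{4}$$
Combining (3) and (4), $u_{m+1}(\xi^\circ)\ge\frac12\delta(q-1)e^{\Lambda/8-3}\ge4\Lambda'$.

**The jump.** On $J$, write $u=u_{m+1}$, and let $d'$ be the value of $x_{k+1}-x_{k+2}$ at time $m+1$. Lemma 2 gives $3u/4\le d'\le u+\Lambda$. So $d'<\Lambda'$ at one end of $J$ and $d'\ge3\Lambda'$ at the other. Choose $I_{k+1}\subset J$ on which $d'\in[\Lambda',2\Lambda']$, with the extremes attained at the endpoints. Put $t_{k+1}=m+1$, so that $\eta_{t_{k+1}}\le e^{3\Lambda/2}\le e^{\Lambda'/2}$.

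On $I_{k+1}$ we have $\Lambda'/2\le u\le3\Lambda'$. The margins among arms $j>k$ have grown, and arms $i<k$ have fallen. Arm $k$ started at most $3\Lambda$ above arm $n+2$ and has fallen by at least $u/2\ge3\Lambda+G$. Also,
$$x_{k+2}-x_{n+2}\le\Lambda+u/4\le d'/2.$$
The iterate is therefore in position $k+1$.

**Acceptance.** Step $m$ gains at least $\delta$ by Lemma 2. It satisfies (1) because
$$\eta_m\|g\|^2\le4\eta_mg_{k+1}^2\le12\Lambda'e^{-\Lambda/2}\le\delta.$$
For a step $t_k\le t<m$ starting at $x$, every point $y$ of the traversed segment is $k$-ordered and has $\pi_{k+1}(y)\ge\pi_{k+1}(x)$. By (5) in Lemma 2, $\langle\nabla F(y),\nabla F(x)\rangle\ge(1-o(1))\|\nabla F(x)\|^2$. Integrating along the segment gives (1). This completes the induction.

Finally, $\Lambda_k\ge20\,\mathrm{Tow}(k+1)$ by induction. For $k=n-1$, (4) gives $m\ge\Lambda_{n-1}/(2\ln q)\ge\mathrm{Tow}(n-1)$. For any $\xi\in I_n$, the gap at time $m+1$ is still at least $1/20$. ∎

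### B.4 Proof of Proposition 1

Let $R=\|\theta_1\|_\infty$, let $*$ be an optimal arm, and consider the iterations with gap above $\epsilon$. Lemma 8 applies with $\alpha=\epsilon$ and $\ell=\ln(2A/\epsilon)$. With $B_t$ as in that lemma, define
$$\Phi_t:=\sum_{a\in B_t}\big(\theta_t(a)-\theta_t(*)+\ell\big)\ge0.$$

Steps have length at most 1, so the term of an arm that has just left $B_t$ is at least $-2$. By Lemma 8, $\Phi_t+\theta_t(*)$ increases by at most 2 for each departure and otherwise does not increase. With $P:=A(2R+\ell+2)$, every logit therefore stays at most $R+P$.

Since $F$ is nondecreasing, each logit first rises and then falls. Its total rise is at most $2R+P$. The gradient entries sum to zero, so the total length of all steps is at most $2A(2R+P)$.

By Lemma 10 and Grönwall's inequality, the gradient norm grows by at most a factor $e$ over a distance $1/3$. A step of length $r\le1/3$ thus gains at least $(r-5r^2)\|g\|$, and it is accepted if $r\le(1-h)/5$. By Lemma 7, every step taken has length at least $\beta(1-h)/5$. Dividing gives the bound. ∎

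### B.5 Additional Lemmas

**Lemma 2.** *Let $x$ be $k$-ordered with depth $d$, and let $p:=\pi_{k+1}$. Then $e^{-d}/2\le p\le e^{-d}$, and the arms other than $k$ and $k+1$ have total probability $o(\delta p)$. Moreover, $|F-v_k|\le\delta/2$ and the gap is at least $1/20$.*

*If $k<n$, then $g_i<0$ for $i\le k$, $g_j\ge\delta\pi_j/2$ for $j>k$, and $g_{j+1}\le g_j/4$ for $k<j\le n+1$. In this case*
$$g=2\delta p\,(\mathbf e_{k+1}-\mathbf e_k+r)\quad\text{with}\quad\|r\|_1=o(1). \tag{5}$$
*In particular, $\delta p\le g_{k+1}\le p$ and $g_{k+1}/2\le|g_k|\le\|g\|\le2g_{k+1}$.*

*Proof.* The other arms have total probability at most $Ae^{-G}p=o(\delta p)$. Also $p\le e^{-G}=o(\delta)$. Hence $\pi_k\ge1/2$ and $|F-v_k|\le2p$, which proves the first part.

For $k<n$, we have $F-v_k=2\delta p+o(\delta p)>0$, so arms $i\le k$ have negative advantage. Arms $j>k$ have advantage in $[\delta/2,1]$, so $g_{j+1}/g_j\le2e^{-G}/\delta\le1/4$. Finally, $g_{k+1}=2\delta p(1+o(1))$, and (5) follows because the entries of $g$ sum to zero. ∎

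**Lemma 3.** *If the trial step is at least $n^8$, the first step from $x=\ln w$ reaches position 1 with depth $d_1\ge\beta n^3/30$. This depth is bounded above in terms of $n$ and $h$. For $N=1$, it is at most $200n^3/h$.*

*Proof.* Let $W:=H\sum_aw_a\in[2n^5,4n^5]$. Initially $F=O(n^{-4})$ and $g_0<0$. For $j\ge1$ we have $g_j=c_j/W$ where, up to errors $O(n^{-4})$,
$$c_1=1,\qquad c_j=0.7-\tfrac j{20n}\quad(2\le j\le n+1),\qquad c_{n+2}=0.6.$$
Thus $c_j-c_{j+1}\ge\frac1{25n}$, $\;0.3\le c_1-c_2\le0.4$, and $c_2-c_{n+2}\le0.1$. Also $1/(2W)\le\|g\|\le2\sum_{j\ge1}g_j\le2n/W$.

Let $\eta':=W^2/(16n^2)\le n^8$. For any $\eta\ge\beta\eta'$, arm $j\ge1$ rises by $Mc_j$, where $M:=\eta/W\ge\beta n^3/8$. The initial logits of these arms decrease with $j$ and differ by at most $\ln2$. They lie at most $\ln H$ below $x_0$. The new point is therefore in position 1, with depth in $[0.3M,\,0.4M+\ln2]$.

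The gain is at least $1/4$, while $\eta'\|g\|^2\le1/4$. So (1) holds on $[\beta\eta',\eta']$, and the search returns $\eta\ge\beta\eta'$ by Lemma 7.

The same lemma gives $\eta\le20/(h\|g\|^2)$, which bounds the depth. For $N=1$, we have $\|g\|\ge|g_0|\ge n/(2W)$, and so $M\le320n^3/h$. ∎

**Lemma 4.** *Let $x$ be in position $k<n$ with depth $d$, and let the trial step be at least $e^{2d}$. The next iterate $x^+$ is in position $k+1$, and $x_j^+-x_{j+1}^+\ge e^{d/3}$ for $k<j\le n+1$. The step has length at most $40e^d/(h\delta)$.*

*Proof.* The definition of position gives $d\ge4G=12n$. Put $\eta':=\delta/(4p^2)\le e^{2d}$. Take any $\eta\ge\beta\eta'$, and let $m_j:=\eta g_j$. Since $\pi_{n+2}\ge pe^{-d/2}$, Lemma 2 gives
$$m_{n+2}\ge\tfrac18\beta\delta^2e^{d/2}\ge e^{d/3}.$$
The requirements for position $k+1$ follow:

- For $k<j\le n+1$, we have $x_j^+-x_{j+1}^+\ge m_j-m_{j+1}\ge3m_{j+1}\ge e^{d/3}$.
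- For $i\le k$, we have $x_{n+2}^+-x_i^+\ge e^{d/3}-3d/2\ge G$.
- Finally, $x_{k+2}^+-x_{n+2}^+\le d/2+m_{k+2}\le\frac32m_{k+2}\le\frac12(x_{k+1}^+-x_{k+2}^+)$.

By Lemma 2, the gain is at least $v_{k+1}-v_k-\delta=\delta$, while $\eta'\|g\|^2\le\delta$. So (1) holds on $[\beta\eta',\eta']$, and the search returns $\eta\ge\beta\eta'$. By Lemma 7, $\eta\|g\|\le20/(h\|g\|)\le40e^d/(h\delta)$. ∎

**Lemma 5.** *Let $x$ be $n$-ordered. A step satisfying (1) or (2) reduces $x_{n+1}-x_{n+2}$ by at most $160/h$. It increases all the other differences in the definition of $n$-ordered.*

*Proof.* Let $p=\pi_{n+1}$. Since $v_{n+1}=v_n-\delta$, Lemma 2 gives $v_n-F=\delta p(1+o(1))$. Hence $g_n\ge\delta p/2$, $\;0<g_{n+2}=o(\delta p)$, and all other entries are negative. This proves the second claim.

Along the whole ray $x+\eta g$, the difference $x_n-x_{n+2}$ increases. Only arm $n+2$ is better than arm $n$, so for every $\eta\ge0$,
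$$F(x+\eta g)\le v_n+e^{x_{n+2}-x_n}=v_n+o(\delta p).$$
The gain is therefore at most $2\delta p\le4\|g\|$, and the gap stays at least $1/20$. Lemma 7 gives $h\eta\|g\|^2\le80\|g\|$. Each logit thus moves by at most $80/h$. ∎

## C Proofs in Section 4

### C.1 Proof of Theorem 3

Let $T$ be any time with $\mathrm{gap}(\theta_T)>\epsilon$. For $t<T$, Lemma 7 gives
$$\|\theta_{t+1}-\theta_t\|\le\frac{H^2}{h\epsilon\|\nabla f(\theta_t)\|}. \tag{6}$$
Put $\alpha:=\epsilon/(2H)$ and $\psi(R):=2^{R^2}$. For a large universal constant $C_0$, let
$$R_t:=\max\{Z^{C_0},\,t,\,\|\theta_1\|_\infty,\dots,\|\theta_t\|_\infty\}.$$

**Claim.** *If an action $*$ at a state $s$ has advantage at least $\alpha$ throughout $[t_0,t_1)$, where $t_1\le T$, then $R_{t_1}\le\psi^{\circ(A-1)}(R_{t_0})$.*

By Lemma 8, the sets $B_t$ are nonempty and nested, so they take at most $A-1$ values on $[t_0,t_1)$. Consider a maximal interval $[t',t'')$ on which $B_t=B$, and let $R=R_{t'}$. It suffices to show $R_{t''}\le\psi(R)$.

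On this interval $\theta(*)$ increases and $\sum_{a\in B}\theta(a)$ decreases. Some $a\in B$ therefore has $\theta(a)\le R$, which gives
$$-R\le\theta(*)\le R+\ell.$$
Every $a\in B$ has $\theta(a)>-R-\ell$. Since these logits sum to at most $|B|R$, every logit at $s$ is at most $A(2R+\ell)$. The gradient entry of $*$ is thus at least
$$\nu:=\frac{\alpha}{SA}\,e^{-A(3R+\ell)}.$$

It follows that $t''-t'\le1+(2R+\ell)/(\eta_{\min}\nu)$. By (6), each of these steps, including the last, has length at most $H^2/(h\epsilon\nu)$. Hence $R_{t''}\le Z^{O(1)}e^{O(A(R+\ell))}$. This is at most $\psi(R)$ because $R\ge Z^{C_0}$, which proves the claim.

**Rounds.** Suppose a round begins at time $t_0$. For each state $s$, let $t_s$ be the first time $t\ge t_0$ at which
$$V_t(s)\ge\max_aQ_{t_0}(s,a)-\alpha,$$
or $T$ if that comes first. The next round begins at $t_1:=\max_st_s$.

By Lemma 6, an action that is greedy for $Q_{t_0}(s,\cdot)$ has advantage at least $\alpha$ on $[t_0,t_s)$. Applying the claim at a state that attains the maximum gives $R_{t_1}\le\psi^{\circ(A-1)}(R_{t_0})$. If $t_1<T$, then Lemma 6 and the contraction of the Bellman operator give
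$$\|V^*-V_{t_1}\|_\infty\le\gamma\|V^*-V_{t_0}\|_\infty+\alpha.$$

If $K$ rounds ended before $T$, the gap would be at most $\gamma^KH+H\alpha\le\epsilon$, a contradiction. Hence $T\le\psi^{\circ(A-1)K}(Z^{C_0})$. Since $4\psi(R)^2\le2^{4R^2}$, this is at most $\mathrm{Tow}((A-1)K+\log^*(4Z^{2C_0}))$. ∎

### C.2 Proof of Theorem 4

**Construction.** Let
$$n=\lfloor H/6\rfloor,\quad N=\lceil S/(3n)\rceil,\quad\sigma=\tfrac1{25n},\quad\kappa=\tfrac1{600n},\quad y_k=0.6+5(k-1)\sigma.$$
To *terminate* means to enter an absorbing state with zero reward. At a state of level $l$, the rewards listed below are multiplied by $\gamma^l$.

- There are $N$ *sources*, of level 0. Each has two terminating actions, with rewards 1 and 0.
- For $1\le k\le n$, *gate $k$* has level $2k-1$. Action *stop* pays $y_k$ and terminates. Action *go* pays 0 and moves to main state $k-1$, or to a uniformly random source if $k=1$.
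- For $1\le k\le n$, *main state $k$* has level $2k$. Action $a$ pays 0 and moves to gate $k$. Action $b$ pays $y_k+2\sigma$ and terminates. Action $c$ pays $(1-\kappa)y_k+2\sigma$, moves to gate $k$ with probability $\kappa$, and otherwise terminates.
- Each gate and each main state has $N$ *feeders*, whose only action pays 0 and moves to that state.

This uses fewer than $S$ states. The remaining states are absorbing with zero reward.

Divide all values at level $l$ by $\gamma^l$, so that they lie in $[0,1]$. Let $M_0$ be the common value of the sources. Let $U_k$ and $M_k$ be the values of gate $k$ and main state $k$, and let $p_k$ be the probability of *go*. Then $U_k=y_k+p_k(M_{k-1}-y_k)$, and at main state $k$,
$$Q_a=U_k,\qquad Q_b=y_k+2\sigma,\qquad Q_c=Q_b+\kappa(U_k-y_k).$$

A gradient entry equals $\tilde\omega$ times the probability of the action times its rescaled advantage, where $\tilde\omega=\gamma^l\omega$. No non-absorbing state is visited twice, and $\gamma^{2n+1}\ge1/2$. So $\tilde\omega\in[\frac1{6n},1]$ at gates and main states, and $\tilde\omega\le1/N$ at sources. By Lemma 6, all values are nondecreasing in $t$.

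Let $t_k$ be the first time at which $M_{k-1}\ge y_k$, and let $\lambda_k:=\ln\sum_{t<t_k}\eta_t$. The logit difference at a source grows by at most $\eta_t/(2N)$ per step, and it must reach $\ln1.5$. Hence, if $t_1$ is finite,
$$\lambda_1\ge\ln(0.8N)\ge\tfrac12\ln S.$$
In particular, $\lambda_1$ is at least a large constant times $\ln n$.

Suppose $t_{k+1}$ is finite. At that time $M_k\ge y_k+5\sigma$, whereas $Q_b,Q_c\le y_k+3\sigma$ always. Consequently,
$$\pi_a\ge2\sigma,\quad U_k\ge y_k+5\sigma,\quad p_k\ge5\sigma\qquad\text{at time }t_{k+1}, \tag{7}$$
and $t_k\le t_{k+1}$. We prove by induction that $\lambda_{k+1}\ge\frac43\lambda_k$. Write $\lambda=\lambda_k\ge\lambda_1$.

**Step 1: the gate.** Let $z=\theta(\text{stop})-\theta(\text{go})$ at gate $k$. Its increment is $2\eta_t\tilde\omega(1-p_k)(y_k-U_k)$, which is always at least $-2\eta_te^{-z}$. If $z\ge2\lambda$ at time $t_k$, then (7) and Lemma 9 give $\lambda_{k+1}\ge2\lambda-2$, and we are done.

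Otherwise, note that $U_k\le y_k$ and $p_k\le1/2$ before $t_k$. Summing the increments gives
$$\sum_{t<t_k}\eta_t(y_k-U_k)\le12n\lambda. \tag{8}$$

**Step 2: action $a$ is suppressed.** At main state $k$, the logits satisfy $\theta_a+\theta_b+\theta_c=0$. Before $t_k$ we have $Q_a+\sigma\le Q_c\le Q_b$, so $\theta_a\le0\le\theta_b$. The advantage of $c$ is at least $-\kappa(y_k-U_k)$. By (8), $\theta_c\ge-0.02\lambda$ up to and including time $t_k$.

The largest logit is thus at most $-\theta_a+0.02\lambda$, so $\pi_a\ge\frac13e^{2\theta_a-0.02\lambda}$. The advantage of $a$ is at most $-\sigma/2$. Using $e^u\ge1+u$, each step before $t_k$ increases $e^{-2\theta_a}$ by at least
$$e^{-2\theta_a}\,\eta_t\tilde\omega\sigma\pi_a\ge\frac{\eta_te^{-0.02\lambda}}{450n^2}.$$
This holds for steps of any size. Summing, we obtain at time $t_k$
$$\theta_a\le-0.48\lambda,\qquad\theta_c\ge-0.02\lambda. \tag{9}$$

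**Step 3: action $c$ pulls ahead.** From $t_k$ on, $Q_c\ge Q_b$. Let $t^\circ\in[t_k,t_{k+1}]$ be the first time at which $U_k\ge y_k+\sigma$. On $[t_k,t^\circ)$, action $a$ is the worst and $c$ is the best, so (9) still holds at $t^\circ$. From $t^\circ$ on, $Q_c-Q_b\ge\kappa\sigma$.

Let $\ell:=\ln(600/(\kappa\sigma))=O(\ln n)$. Let $t^*$ be the first time from $t^\circ$ on at which $\theta_b-\theta_a<\ell$. If $t\ge t^\circ$ and both $\theta_b$ and $\theta_c$ are at least $\theta_a+\ell$, then $\pi_b\pi_c\ge e^\ell\pi_a/3$. The gradient entries then satisfy
$$g_c\ge\tilde\omega\pi_c(\kappa\sigma\pi_b-\pi_a)\ge\tfrac12\tilde\omega\kappa\sigma\pi_b\pi_c\ge100\,\tilde\omega\pi_a\ge100|g_a|.$$

At $t^\circ$, (9) gives $\theta_c-\theta_a\ge\ell$. By induction, both $\theta_c-\theta_a$ and $\theta_c-100\theta_a$ are nondecreasing on $[t^\circ,t^*]$. In particular $\pi_a<2\sigma$ there, so $t^*<t_{k+1}$ by (7).

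Let $D=\theta_c-\theta_a$ at time $t^*$. By (9) and this monotonicity, $D-99\theta_a\ge47.98\lambda$. Since the logits sum to zero and $\theta_b<\theta_a+\ell$, we also have $-3\theta_a<D+\ell$. Together,
$$D\ge1.41\lambda-\ell.$$

**Step 4: recovery.** After $t^*$, we have $g_a\le\pi_a$ and $g_c\ge-\pi_a$, where $\pi_a\le e^{-(\theta_c-\theta_a)}$. By (7), the difference $\theta_c-\theta_a$ has fallen to at most $\ln\frac1{2\sigma}\le D-1$ at time $t_{k+1}$. Lemma 9 gives $\lambda_{k+1}\ge D-2\ge\frac43\lambda$.

**Conclusion.** Let $j=\lfloor n/2\rfloor$. Before $t_j$, every main state $k\ge j$ has $M_k<0.8$, while its optimal rescaled value is 1. The feeders of these states make up at least one sixth of all states, and each is suboptimal by at least $0.1$. So the gap is at least $1/60$ before $t_j$, which forces $T\ge t_j$. Therefore
$$\ln\sum_{t<T}\eta_t\ge\tfrac12(4/3)^{j-1}\ln S.$$
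For $k=j-1$, either Step 1 or Step 3 exhibits a logit difference of at least $\lambda_{j-1}$ by time $t_j$. Both claims follow. ∎

## D Extra Lemmas

**Proof of Lemma 1.** In the first state, action $a$ pays $w_av_a$ and stays there with probability $(1-w_a)/\gamma$. Otherwise it moves to the second state, which is absorbing with zero reward. The value $V$ of the first state satisfies $V=\sum_a\pi_a(w_av_a+(1-w_a)V)$. Hence
$$V=\frac{\sum_a\pi_aw_av_a}{\sum_a\pi_aw_a}=F(\theta+\ln w),$$
and $f=V/2$. Substituting $\nabla f=\nabla F/2$ gives the remaining claims. ∎

**Lemma 6** (see Liu et al., 2024). *For every $\eta\ge0$, a PG step decreases no $V(s)$ and no $Q(s,a)$.*

*Proof.* Fix a state, and let $\alpha_a$ be the advantages there. The entry $g_a$ has the sign of $\alpha_a$, so $\sum_a\pi_ae^{\eta g_a}\alpha_a\ge\sum_a\pi_a\alpha_a=0$. The policy improvement theorem gives the claim. ∎

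**Lemma 7.** *Condition (1) implies (2). With $\theta^+=\theta+\eta g$, either condition implies*
$$h\eta\|g\|^2\le\frac{\mathrm{gap}(\theta)}{\mathrm{gap}(\theta^+)}\,\big(f(\theta^+)-f(\theta)\big).$$
*If (1) holds throughout $[\beta\eta',\eta']$ and $\eta'\le\bar\eta_t$, the search returns $\eta_t\ge\beta\eta'$.*

*Proof.* The first two claims follow from $\ln u\le u-1$. For the third, the interval contains one of the candidate steps. ∎

The next lemma is a quantitative form of an ordering argument in the asymptotic analysis of Agarwal et al. (2021).

**Lemma 8.** *Fix a state at which action $*$ has advantage at least $\alpha>0$ at time $t$. Let $\ell:=\ln(2AH/\alpha)$ and*
$$B_t:=\{a\ne *:\ \theta_t(a)>\theta_t(*)-\ell\}.$$
*Then $B_t\neq\emptyset$ and $\sum_{a\in B_t}g_a<0$. For every step-size, $B_{t+1}\subseteq B_t$.*

*Proof.* For $a\notin B_t\cup\{*\}$, we have $|g_a|\le e^{-\ell}(H/\alpha)g_*=g_*/(2A)$. So $\theta(*)-\theta(a)$ does not decrease. Since the entries sum to zero, $\sum_{a\in B_t}g_a\le-g_*/2<0$. ∎

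**Lemma 9.** *Suppose $D_{t+1}\ge D_t-2\eta_te^{-D_t}$ for $t\ge t'$, and $D_{t''}\le D_{t'}-1$ for some $t''>t'$. Then $\sum_{t<t''}\eta_t\ge e^{D_{t'}-2}$.*

*Proof.* Until the sequence has first fallen by 1, each decrement is at most $2\eta_te^{1-D_{t'}}$. ∎

**Lemma 10** (Mei et al., 2020a, Lemma 2; Mei et al., 2021, Lemma 2). *For $v\in[0,1]^A$, the function $F$ is $\frac52$-smooth, and $\|\nabla^2F(x)\|_{\mathrm{op}}\le3\|\nabla F(x)\|$ for all $x$.*
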